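# The Critical Normalization for Robust Least-Squares Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study certainty equivalence control of an unknown $d$-dimensional linear system with model misspecification. The classical way to make such a controller robust is to divide each term of its least-squares loss by the energy of the past states. We ask how much of this normalization is needed, and divide instead by the energy raised to a power $\beta\in[0,1)$.

We show that robustness independent of the parametric uncertainty $M$ holds if and only if
$$D:=(d-1)(1-\beta)\le 1 .$$
For $D<1$, the worst response to a unit disturbance is polynomial in $M$, with degree between $\frac{d-D}{1-D}$ and $\frac{d}{1-D}$. For $D=1$ it is $\exp(\Theta(\log^2M))$. For $D>1$ the robustness is only $M^{-\Theta(D-1)}$, and for large $M$ the controller destabilizes a time-invariant plant with an arbitrarily small Lipschitz constant.

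## 1 Introduction

The simplest adaptive controller fits a linear model by least squares and acts as though the fit were correct. It needs no exploration and no restarts. When the plant is not exactly linear, however, the fitting errors grow with the state, and a poor fit makes the state grow further.

Chen, Ghai, Hazan and Megretski (2021) proposed a quantitative standard for this situation. An adaptive controller should tolerate an amount of misspecification that does not shrink as the parametric uncertainty $M$ grows. The small gain theorem cannot certify this, since the closed-loop gain must grow with $M$. They met the standard for fully actuated systems by using large exploratory controls. They also showed that ordinary least squares meets it for scalar systems, and noted that their argument does not extend to higher dimensions.

Classical robust adaptive control uses a different device, *normalization*: each sample is weighted by the inverse of a measure of recent signal energy. The literature treats normalization as either present or absent. We treat it as a quantity and find exactly how much is required. The answer depends on the dimension, and the transient diverges as the amount of normalization falls to the critical one.

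### 1.1 Our contributions

The system is
$$x_{t+1}=Ax_t+u_t+w_t+f_t,\qquad \|w_{1:t}\|\le h\|x_{1:t}\|,\tag{1}$$
where $A\in\mathbb R^{d\times d}$ is unknown with $\|A\|\le M$, $w$ is the misspecification, and $f$ is an adversarial disturbance. The controller fits $A$ by least squares, gives sample $t$ the weight $(1+\|x_{1:t}\|^2)^{-\beta}$, and cancels the fitted dynamics. The value $\beta=0$ gives ordinary least squares, and $\beta\to1$ approaches full normalization. Our question is the following.

> *How much normalization does least-squares control need for its robustness to be independent of the parametric uncertainty, and what happens to its transient near that amount?*

For $d\ge2$, the critical exponent is $\beta^*=\frac{d-2}{d-1}$.

- **Above $\beta^*$**, the controller tolerates $h=\frac15\sqrt{1-\beta}$ for every $M$. Its worst response is polynomial in $M$. We determine the degree within a factor $1-1/d$, and it diverges like $1/(\beta-\beta^*)$.
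- **At $\beta^*$**, the same robustness holds, but the worst response is quasi-polynomial, $\exp(\Theta(\log^2M))$.
- **Below $\beta^*$**, the robustness vanishes as a power of $M$. We determine that power within an absolute constant factor, and to first order near $\beta^*$. Instability already occurs for a static Lipschitz nonlinearity.

As a special case, we settle the behavior of the scalar controller of Chen et al. in every dimension. Its $\ell_2$-gain without misspecification is $M^{\Theta(d)}$. For a small fixed $h>0$, its gain is linear in $M$ for $d=1$, quasi-polynomial for $d=2$, and eventually infinite for $d\ge3$.

### 1.2 Related work

**Robustness under large uncertainty.** The closest work is Chen et al. (2021). Their scalar least-squares controller tolerates $h<1/2$ with gain $O(M)$. Their exploration-based controller tolerates $h=\Omega(1/\sqrt d)$ and also handles an unknown input matrix, which we do not. Cusumano and Poolla (1988) obtain robustness by searching through candidate controllers. Chen and Hazan (2021) show that a transient exponential in $d$ is unavoidable. Ho (2026) finds the optimal peak gain for scalar systems with bounded noise.

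**Normalization.** Normalization goes back to Egardt (1979). Praly (1983) developed it as a remedy for unmodeled dynamics, whose dangers were shown by Rohrs et al. (1985). See also Praly, Lin and Kumar (1989). These schemes normalize fully, typically by an exponentially discounted energy. Ydstie (1989) and Miller (2017) show that projected gradient estimators, normalized only by the current regressor, tolerate sufficiently small unmodeled dynamics. Bercu (1995) and Guo (1996) use slowly decreasing weights to obtain convergence under stochastic noise. We know of no earlier threshold for the amount of normalization.

**Least squares in closed loop.** The controller descends from the self-tuning regulator of Åström and Wittenmark (1973). Our upper bound uses the log-determinant potential of Lai and Wei (1982). The idea of comparing state growth with determinant growth appears in Guo (1997), who found a critical growth rate for nonlinear plants. Hassibi and Kailath (2001) bound the $\mathcal H_\infty$ norm of least-squares predictors for given regressors. Here the regressors are themselves past prediction errors.

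### 1.3 Structure of the paper

Section 2 gives the setting, and Section 3 the algorithm and results. Section 4 states the main lemmas. Appendices A and B prove the upper and lower bounds, Appendix C combines them, and Appendix D treats static nonlinearities. The proofs rely on no cited result.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The vector $x_{s:t}$ stacks $x_s,\dots,x_t$, and $\|x\|$ is the norm of the whole sequence. Logarithms are natural. Throughout,
$$\beta\in[0,1),\qquad \alpha=1-\beta,\qquad D=(d-1)\alpha .$$

**Assumption 1.** We have $x_0=w_0=0$. Each $w_t$ is an arbitrary function of $x_{1:t}$, subject to $\|w_{1:t}\|\le h\|x_{1:t}\|$ for all $t$.

**Assumption 2.** We have $\|A\|\le M$ for a known $M\ge1$.

A known invertible input matrix reduces to (1) by a change of the control variable. Any single trajectory that obeys the inequality in Assumption 1 is admissible: let $w$ follow it for as long as the states do, and vanish afterwards.

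**Gain and robustness.** For a given controller, let $\Gamma(M,h)$ be the supremum of $\|x\|$ over all admissible $A$ and $w$ and all $\|f\|\le1$. The *robustness* is
$$h^*(M)=\sup\{h:\Gamma(M,h)<\infty\}.$$
For $\beta=0$ our controller is scale invariant, so $\Gamma$ is its worst-case $\ell_2$-gain. For $\beta>0$ the normalizer fixes a unit, and $\Gamma$ is the worst response to a disturbance of that size. Lemma 6 also covers larger disturbances.

## 3 Main Algorithm and Results

> **Algorithm 1: Certainty equivalence with normalization exponent $\beta$.**
> For $t=0,1,2,\dots$:
> 1. Observe $x_t$. Set $E_t=1+\|x_{1:t}\|^2$ and $\omega_t=E_t^{-\beta}$.
> 2. Let $\hat A_t$ minimize $J_{t-1}(C)=\sum_{s=0}^{t-1}\omega_s\|x_{s+1}-u_s-Cx_s\|^2$ over $\|C\|\le M$. Break ties by least Frobenius norm.
> 3. Play $u_t=-\hat A_tx_t$.

Step 2 is a convex program. For $d=1$ and $\beta=0$, this is the clipped least-squares controller of Chen et al.

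**Theorem 1.** *Fix $d\ge2$ and $\beta\in[0,1)$. In parts (i) and (ii), also fix $0<h\le\sqrt\alpha/5$. Asymptotics are as $M\to\infty$, and constants may depend on the fixed parameters.*

*(i) If $D<1$, then*
$$M^{\frac{d-D}{1-D}-o(1)}\le\Gamma(M,h)\le O\big(M^{\frac d{1-D}}\big).$$

*(ii) If $D=1$, then*
$$\frac{d-1}{4\log(32/h)}-o(1)\le\frac{\log\Gamma(M,h)}{\log^2M}\le\frac{2d}{\log(\alpha/(24h^2))}+o(1).$$

*(iii) If $D>1$, then*
$$\Omega\big(M^{-(D-1)}\big)\le h^*(M)\le O(M^{-\mu}),\qquad \mu=\max\Big\{\frac{D-1}D,\ \frac{\lfloor D/3\rfloor}2\Big\}\ge\frac{D-1}9 .$$

*In cases (i) and (ii), for every $M\ge1$, $\Gamma(M,h)$ is finite and $f\in\ell_2$ implies $x\in\ell_2$.*

Assumption 1 allows misspecification with memory and time variation. The threshold stays at $D=1$ when both are forbidden.

**Theorem 2.** *Suppose $D>1$ and $0<h<1$. There are an $h$-Lipschitz map $\Delta:\mathbb R^d\to\mathbb R^d$ with $\Delta(0)=0$, a finitely supported $f$, and a number $M_0$ with the following property. For every $M\ge M_0$, Algorithm 1 makes the state of*
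$$x_{t+1}=\Delta(x_t)+u_t+f_t$$
*diverge exponentially.*

Without control, this plant is a global contraction.

**Corollary 3 (Ordinary least squares).** *Let $\beta=0$.*

*(a) For all $d$ and all $M\ge2$, we have $M^d\le\Gamma(M,0)\le M^{O(d)}$, with an absolute constant.*

*(b) If $d=1$, the $\ell_2$-gain is finite for every $h<1$. No deterministic controller tolerates $h=1$.*

*(c) If $d=2$ and $0<h\le1/5$ is fixed, the $\ell_2$-gain is $\exp(\Theta(\log^2M))$.*

*(d) If $d\ge3$, then $\Omega(M^{-(d-2)})\le h^*(M)\le O(M^{-(d-2)/9})$.*

## 4 Analysis

We first explain the role of $D$ informally. A direction that carries little weighted data can be taught a large false coefficient cheaply. A larger state in that direction then makes the controller amplify it. This uses up the direction, which now carries more data.

Growth of the state reverses that loss. When the energy grows by a factor $R$, the scale of the weighted data grows by $R^{\alpha}$. Each of the $d-1$ directions not occupied by the large state therefore becomes weaker, in relative terms, by $R^\alpha$. Together they can produce further growth $R^{D}$. The total exponent is proportional to $1+D+D^2+\cdots$.

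**Notation for the upper bound.** Suppose $\|f\|\le F$ with $F\ge1$, and fix $\eta\in(h,1]$. Define
$$\phi_t=\sqrt{\omega_t}\,x_t,\qquad r_t=\sqrt{\omega_t}\,\|x_{t+1}\|,\qquad P_t=\sum_{s=0}^t\phi_s\phi_s^\top,$$
$$\lambda=\frac{F^2}{4dM^2},\qquad V_t=\lambda I+P_t,\qquad \ell_t=\phi_t^\top V_{t-1}^{-1}\phi_t,\qquad T_t=\frac{4F^2}{\eta^2-h^2}+\operatorname{tr}P_t .$$
Here $P_{-1}=P_0=0$. The parameters $\lambda$ and $\eta$ appear only in the analysis.

**Prediction errors (App. A.1).** The next state equals the prediction error of $\hat A_t$. It can be large only when the leverage $\ell_t$ is large.

**Lemma 4.** *For all $t\ge0$,*
$$r_t\le\eta\big(\sqrt{T_t}+\sqrt{\ell_tT_{t-1}}\big),\qquad \sum_{s=0}^t\frac{r_s^2}{1+\ell_s}\le\eta^2T_t .$$

**Charging growth to the determinant (App. A.2).** Put
$$q_t=\frac{T_t}{T_{t-1}(1+\ell_t)},\quad b_t=\frac{r_t^2}{T_t},\quad n_t=\min\Big\{\frac{b_t}5,1\Big\},\quad N_t=\sum_{s=0}^tn_s,\quad Q=\frac{16M^2}{\eta^2-h^2}.$$
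The factor $1/q_t$ is the growth of $\det V_t$ beyond that of $T_t$. This is why $d-1$ appears in place of $d$. The quantity $N_t$ is a soft count of the steps with substantial growth.

**Lemma 5.** *We have $0<q_t\le1$, and*
$$\sum_{s=0}^tq_sb_s\le\eta^2(1+5N_t),\qquad \prod_{s=0}^t\frac1{q_s}\le Q^d\Big(\frac{T_t}{T_0}\Big)^{d-1}.\tag{2}$$
*If $6\eta^2\le\nu\le1$, then also*
$$\sum_{s=0}^t\log\Big(1+\frac{b_s}\nu\Big)+N_t\log\frac{\nu}{6\eta^2}\le\frac15+d\log Q+(d-1)\log\frac{T_t}{T_0}.\tag{3}$$

**Closing the loop (App. A.3).** At $D=1$, the first and last terms of (3) can balance each other. The term in $N_t$ then supplies stability.

**Lemma 6.** *Let $0<h\le\sqrt\alpha/5$, and set*
$$L=\log\frac{\alpha}{24h^2}>0,\qquad \kappa=\max\{\log(17M^2),\,10/\alpha\}.$$
*If $1-D+L/\kappa>0$, then*
$$\log\|x\|\le\frac1\alpha\log\frac{2F}h+\frac{d\log\big(6M/(h\sqrt\alpha)\big)}{1-D+L/\kappa}.$$

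**Teaching and triggering (App. B).** For the lower bounds, we arrange coordinate axes into $m$ chains of length $k$. In each round the misspecification teaches one chain false coefficients of size about $g_n$. It then injects a state that the controller amplifies along that chain.

**Lemma 7.** *Let $k,m\ge1$ be integers with $km\le d-1$. Let $0<h\le1$ and $\rho\ge16$. Set*
$$\zeta=2^k,\qquad K=\frac{2\zeta\rho}h,\qquad\Lambda=\max\{1,\,2\zeta^2K\rho^{-\alpha m}\},$$
$$g=\frac M{2\sqrt d},\qquad g_n=g\Lambda^{-\lfloor(n-1)/m\rfloor}.$$
*Assume that $k=1$ or $\Lambda=1$. If $n\ge1$ satisfies $g_n\ge8$ and $g_n^k\ge K$, then $\Gamma(M,h)\ge\frac M2\rho^n$.*

**Removing memory (App. D).** The construction for Lemma 7 uses $w_t\ne0$ at times when $x_t=0$. For Theorem 2 we instead keep one coordinate large enough to pay for $w_t$ at every step. Alternating signs keep the estimate bounded. The large coordinate takes well-separated values, so $w_t$ is a Lipschitz function of it.

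## 5 Conclusions

For $\beta\in[0,1)$, least-squares control has robustness independent of the parametric uncertainty exactly when $(d-1)(1-\beta)\le1$. Full normalization is therefore never necessary, but no fixed partial normalization works in all dimensions.

The threshold is exact, while the exponents in Theorem 1 are determined only within the stated ranges. It remains open to close those ranges, to decide whether the factor $\sqrt{1-\beta}$ in the robustness is needed, and to treat an unknown input matrix.

## Appendix A: Upper Bound

### A.1 Proof of Lemma 4

The weights are positive and nonincreasing. Summation by parts in Assumption 1 therefore gives $\sum_{s\le t}\omega_s\|w_s\|^2\le h^2\operatorname{tr}P_t$.

Let $Z_t=J_t(A)=\sum_{s\le t}\omega_s\|w_s+f_s\|^2$. Since $\omega_s\le1$, the triangle and Cauchy–Schwarz inequalities give
$$\sqrt{Z_t}+F\le h\sqrt{\operatorname{tr}P_t}+2F\le\eta\sqrt{T_t}.\tag{4}$$
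First-order optimality of $\hat A_t$ gives, for all $\|C\|\le M$,
$$J_{t-1}(C)\ge J_{t-1}(\hat A_t)+\|(C-\hat A_t)P_{t-1}^{1/2}\|_F^2.\tag{5}$$

*First claim.* Taking $C=A$ in (5) yields
$$\|(A-\hat A_t)V_{t-1}^{1/2}\|^2\le Z_{t-1}+4M^2\lambda\le\eta^2T_{t-1}.$$
Now write
$$\sqrt{\omega_t}\,x_{t+1}=(A-\hat A_t)\phi_t+\sqrt{\omega_t}(w_t+f_t).$$
The first term has norm at most $\eta\sqrt{T_{t-1}\ell_t}$. The second has norm at most $\sqrt{Z_t}\le\eta\sqrt{T_t}$.

*Second claim.* Let $R_t=J_t(\hat A_{t+1})\le Z_t$, with $R_{-1}=0$, and let $H=\hat A_{t+1}-\hat A_t$. Taking $C=\hat A_{t+1}$ in (5) gives
$$R_t-R_{t-1}\ge\|HP_{t-1}^{1/2}\|_F^2+\|\sqrt{\omega_t}\,x_{t+1}-H\phi_t\|^2 .$$
Set $v_t=V_{t-1}^{-1}\phi_t$. Then $\phi_t=P_{t-1}v_t+\lambda v_t$ and $v_t^\top P_{t-1}v_t\le\ell_t$. Since $\|H\|\le2M$,
$$\begin{aligned}r_t&\le\|\sqrt{\omega_t}\,x_{t+1}-H\phi_t\|+\sqrt{\ell_t}\,\|HP_{t-1}^{1/2}\|+2M\lambda\|v_t\|\\&\le\sqrt{(1+\ell_t)(R_t-R_{t-1})}+2M\lambda\|v_t\|.\end{aligned}$$
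By the Sherman–Morrison formula,
$$\frac{\|v_t\|^2}{1+\ell_t}=\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1},$$
and these terms sum to at most $d/\lambda$. Minkowski's inequality and (4) now give
$$\Big(\sum_{s\le t}\frac{r_s^2}{1+\ell_s}\Big)^{1/2}\le\sqrt{R_t}+2M\sqrt{d\lambda}\le\sqrt{Z_t}+F\le\eta\sqrt{T_t}.\qquad\blacksquare$$

### A.2 Proof of Lemma 5

Since $d\lambda\le T_0$, we have $\operatorname{tr}V_t\le T_t$. Hence
$$\ell_t\ge\|\phi_t\|^2/T_{t-1}=T_t/T_{t-1}-1,$$
which says that $q_t\le1$.

*The product in (2).* We have $1+\ell_t=\det V_t/\det V_{t-1}$ and $\det V_t\le(T_t/d)^d$. Also $T_0/(d\lambda)=Q$. Therefore
$$\prod_{s\le t}\frac1{q_s}=\frac{\det V_t}{\lambda^d}\cdot\frac{T_0}{T_t}\le Q^d\Big(\frac{T_t}{T_0}\Big)^{d-1}.$$

*The sum in (2).* Let $a_t=T_t^{-1}\sum_{s\le t}r_s^2/(1+\ell_s)$, so that $a_t\in[0,\eta^2]$ by Lemma 4. Set $a_{-1}=b_{-1}=n_{-1}=0$. Since $\omega_t\le\omega_{t-1}$, we have $T_t/T_{t-1}-1\le b_{t-1}$. Thus
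$$q_tb_t=\frac{r_t^2}{T_{t-1}(1+\ell_t)}=a_t\frac{T_t}{T_{t-1}}-a_{t-1}\le a_t-a_{t-1}+\eta^2b_{t-1}.$$
The first claim of Lemma 4 gives $\sqrt{q_tb_t}\le\eta(\sqrt{q_t}+1)\le2\eta$. So we also have
$$q_tb_t\le4\eta^2\le a_t-a_{t-1}+5\eta^2 .$$
Together these give $q_tb_t\le a_t-a_{t-1}+5\eta^2n_{t-1}$. Summing proves the bound.

*Inequality (3).* Write $L'=\log(\nu/(6\eta^2))\ge0$. We claim that for $q\in(0,1]$, $b\ge0$ and $n=\min\{b/5,1\}$,
$$\frac{qb}{5\eta^2}-\log q-\log\Big(1+\frac b\nu\Big)\ge n(1+L').\tag{6}$$
Let $\psi(b)$ be the minimum of the left side over $q$. For $b\le5\eta^2$, the minimum is at $q=1$, and
$$\psi(b)\ge b\Big(\frac1{5\eta^2}-\frac1\nu\Big)\ge\frac b{30\eta^2}\ge\frac b5e^{L'}\ge\frac b5(1+L').$$
For $b\ge5\eta^2$, the minimum is at $q=5\eta^2/b$, and
$$\psi(b)=1+\log\frac{\nu b}{5\eta^2(\nu+b)} .$$
This function is increasing and concave, and $\psi(5)\ge1+L'$ because $\nu\le1$. Concavity gives (6) on $[5\eta^2,5]$, and monotonicity gives it for $b\ge5$.

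Summing (6) over the pairs $(q_s,b_s)$ and applying both parts of (2) proves (3). $\blacksquare$

### A.3 Proof of Lemma 6

Let
$$U_t=T_0^{1/\alpha}+\|x_{1:t}\|^2,\qquad Y_t=\log(U_{t+1}/U_0),\qquad \nu=\alpha/2 .$$
Then $U_t\ge\max\{E_t,F^2\}$. Comparing a sum with an integral gives
$$\operatorname{tr}P_t=\sum_{s=1}^t(E_s-E_{s-1})E_s^{-\beta}\le E_t^\alpha/\alpha .$$
Hence $T_t\le U_t^\alpha/\nu$. Using also $\omega_t\ge U_t^{-\beta}$, we obtain
$$\frac{U_{t+1}}{U_t}\le1+\frac{b_t}\nu,\qquad\log\frac{T_t}{T_0}\le\alpha Y_t+\log\frac2\alpha.\tag{7}$$

If $b_t\le5$, then (7) gives $\log(U_{t+1}/U_t)\le10n_t/\alpha$. If $b_t>5$, then $n_t=1$, and we use
$$\|x_{t+1}\|\le2M\|x_t\|+h\|x_{1:t}\|+F\le4M\sqrt{U_t}$$
to get $\log(U_{t+1}/U_t)\le\log(17M^2)$. Therefore
$$Y_t\le\kappa N_t.\tag{8}$$
Inequalities (7) and (8) hold for any $h<\eta\le1$.

Now take $\eta^2=2h^2$. Then $T_0=4F^2/h^2$, $Q=16M^2/h^2$, and $\log(\nu/(6\eta^2))=L$. Substituting (7) and (8) into (3) gives
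$$\Big(1-D+\frac L\kappa\Big)Y_t\le\frac15+d\log Q+(d-1)\log\frac2\alpha\le d\log\frac{32M^2}{\alpha h^2}.$$
Finally, $\log\|x_{1:t+1}\|\le\frac1\alpha\log\frac{2F}h+\frac12Y_t$ for every $t$. $\blacksquare$

## Appendix B: Lower Bound

We prove Lemma 7. Since $g_n$ is nonincreasing, the hypotheses for round $n$ also hold for all earlier rounds.

### B.1 The construction

Call one standard basis vector $e_0$ the *sink*. Arrange $km$ of the others into $m$ chains $e_{c,0},\dots,e_{c,k-1}$, and put $e_{c,k}=e_0$. *Link $j$* of chain $c$ goes from $e_{c,j}$ to $e_{c,j+1}$.

Take $A=\frac M2e_0e_0^\top$, $f_0=e_0$, and $f_t=0$ for $t\ge1$. Every state will lie on a coordinate axis. We use four moves.

- **Rest.** If the state is on the sink, set $w_t=0$.
- **Kick.** If the state is zero, let $w_t$ be any multiple of some $e_{c,0}$. This becomes the next state.
- **Teach.** In round $n$, at the state $ae_{c,j}$, set $w_t=g_na\,e_{c,j+1}$.
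- **Trigger.** At the state $ae_{c,j}$, set $w_t=0$.

For such states the loss separates over columns. Call $\omega_s\|x_s\|^2$ the *mass* of sample $s$. In the unconstrained minimizer of least norm, the column for an axis $e$ is the mass-weighted average of $(x_{s+1}-u_s)/\langle x_s,e\rangle$ over the visits to that axis. It is zero if there has been no visit.

After time 1, the sink column is therefore $Ae_0$. The column of $e_{c,j}$ is $\hat a\,e_{c,j+1}$, where the coefficient $\hat a\in[0,g]$ is an average of taught values and zeros. This matrix has norm at most $M/2+g\sqrt d=M$. It is feasible, so it equals $\hat A_t$.

The moves thus have the following effects. A rest after time 1 sends the state to zero. Teaching moves the state along the link and multiplies its amplitude by $g_n-\hat a$. Triggering moves it along the link and multiplies its amplitude by $-\hat a$.

Define
$$X_n=\frac M2\rho^n,\qquad c_n=\frac{X_n}K=\frac{hX_{n-1}}{2\zeta},\qquad v_{n,j}=c_ng_n^{j-k},\qquad\bar\omega_n=X_{n-1}^{-2\beta}.$$
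The trajectory begins with $x_1=e_0$, $x_2=X_0e_0$ and $x_3=0$. Round $n\ge1$ uses chain $n\bmod m$ and has two passes.

1. Kick with amplitude $v_{n,0}$, teach every link, and rest.
2. Kick, trigger every link, and rest. Choose the kick so that the state reaches the sink with norm exactly $X_n$.

### B.2 The induction

Let $p$ denote the total past mass on the starting axis of a link. We show that at the start of round $n$,
$$X_{n-1}^2\le E_t\le\tfrac54X_{n-1}^2,\tag{9}$$
and that every link $j$ of the chain about to be used satisfies
$$p\le\frac{\bar\omega_nv_{n,j}^2}{2\zeta^2},\qquad0\le\hat a\le\frac{g_n}2.\tag{10}$$
Initially $E_3=2+X_0^2$ and $X_0\ge8$, so (9) holds. Unused chains satisfy (10) trivially.

*First pass.* By (10), each step multiplies the amplitude by a number in $[g_n/2,g_n]$. The amplitude entering link $j$ therefore lies in $[v_{n,j}/\zeta,\,v_{n,j}]$.

The states of this pass have total squared norm at most $\sum_{j=0}^kv_{n,j}^2\le2c_n^2\le X_{n-1}^2/8$. The same bound $2c_n^2$ holds for $w$. By (9), all weights in the pass lie in $[\bar\omega_n/2,\bar\omega_n]$.

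Each new sample therefore has mass at least the old mass $p$ on its axis. After the pass,
$$\hat a\in[g_n/2,g_n],\qquad p\le2\bar\omega_nv_{n,j}^2.\tag{11}$$

*Second pass.* Work backwards from $X_n$ using (11). The amplitude entering link $j$ has absolute value in $[Kv_{n,j},\,\zeta Kv_{n,j}]$. Since $g_n^k\ge K$, the kick has norm at most $\zeta c_n\le X_{n-1}/2$.

Each step amplifies by at least 4, so the states of this pass have total squared norm at most $\frac{16}{15}X_n^2$. The final energy is at most $2X_{n-1}^2+\frac{16}{15}X_n^2\le\frac54X_n^2$. This proves (9) for round $n+1$.

*Restoring the bound on $p$.* The chain is next used in round $n+m$. All weights in the second pass are at most $\bar\omega_n$, so afterwards $p\le2\zeta^2K^2\bar\omega_nv_{n,j}^2$. On the other hand,
$$\bar\omega_{n+m}v_{n+m,j}^2\ge\rho^{2\alpha m}\Lambda^2\,\bar\omega_nv_{n,j}^2\ge4\zeta^4K^2\,\bar\omega_nv_{n,j}^2 .$$
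This gives the first part of (10) for round $n+m$.

*Restoring the bound on $\hat a$.* A trigger sample of weight $\omega$ adds the value zero to the average, with mass at least $\omega K^2v_{n,j}^2$. By (11), it leaves
$$\hat a\le\frac{2g_n\bar\omega_n}{\omega K^2}.$$

- If $k=1$, the only trigger sample is the kicked state. At that time $E_t\le2X_{n-1}^2$, so $\omega\ge\bar\omega_n/2$. Also $K\ge64$ and $\Lambda\le8K$. Hence $\hat a\le4g_n/K^2\le g_n/(2\Lambda)$.
- If $\Lambda=1$, we use $E_t\le2X_n^2$ to get $\omega\ge\bar\omega_n/(2\rho^2)$. Hence $\hat a\le4g_n\rho^2/K^2\le g_n/4$.

In both cases $\hat a\le g_{n+m}/2$, which completes the induction.

*Admissibility.* In round $n$, the total squared norm of $w$ is at most $(2+\zeta^2)c_n^2\le h^2X_{n-1}^2$. States of norm $X_0,\dots,X_{n-1}$ all precede this round. Assumption 1 therefore holds at every time. We set $w_t=0$ after the last round. Since $\|f\|=1$, we conclude that $\Gamma(M,h)\ge X_n$. $\blacksquare$

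## Appendix C: Final Bounds

### C.1 Proof of Theorem 1

*Guarantees.* If $D\le1$, Lemma 6 applies for every $M$ and $F$. This proves the last sentence of the theorem. Dropping $L/\kappa$ gives the upper bound in (i). Using $\kappa=(2+o(1))\log M$ gives the upper bound in (ii).

If $D>1$ and $M$ is large, Lemma 6 applies to $h=\frac{\sqrt\alpha}5(17M^2)^{-(D-1)/2}$. This gives the lower bound on $h^*$ in (iii).

*Lower bounds on $\Gamma$ for $D\le1$.* Apply Lemma 7 with $k=1$ and $m=d-1$. Then $K=4\rho/h$ and $\Lambda=32\rho^{1-D}/h$. At least $(d-1)\log(g/K)/\log\Lambda$ rounds satisfy $g_n\ge K$. Hence
$$\log\Gamma(M,h)\ge\log\frac M2+\frac{(d-1)\log\rho\cdot\log\big(gh/(4\rho)\big)}{(1-D)\log\rho+\log(32/h)}.$$
For $D<1$, take $\log\rho=\sqrt{\log M}$. The right side becomes $\big(1+\frac{d-1}{1-D}-o(1)\big)\log M$, which proves (i). For $D=1$, taking $\rho=\sqrt M$ proves (ii).

*Upper bound on $h^*$ for $D>1$.* Suppose $km\le d-1$ and $\alpha m>1$. Choose
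$$\rho=(2\zeta^2g^k)^{1/(\alpha m)},\qquad h=\frac{2\zeta\rho}{g^k}=O\big(M^{-k(1-1/(\alpha m))}\big).$$
For large $M$ we have $\rho\ge16$, $g\ge8$ and $h\le1$. Moreover $K=g^k$ and $\Lambda=1$. Lemma 7 then applies to every $n$, so $\Gamma(M,h)=\infty$.

The choice $k=1$, $m=d-1$ gives the exponent $1-1/D$. If $D\ge3$, the choice $k=\lfloor D/3\rfloor$, $m=\lceil2/\alpha\rceil\le3/\alpha$ gives an exponent of at least $k/2$. The first exponent is at least $(D-1)/9$ for $D\le9$, and the second is for $D\ge9$. $\blacksquare$

### C.2 Proof of Corollary 3

Parts (c) and (d) are cases of Theorem 1.

For the upper bound in (a), choose $h$ in Lemma 6 so that $L=2d\kappa$. Then $\log(1/h)=O(d\log M)$, and the denominator is at least $d$. Hence $\Gamma(M,0)\le\Gamma(M,h)\le M^{O(d)}$.

For the lower bound in (a), let $A$ be $M$ times a cyclic shift of the coordinates, and let $f$ be a unit impulse along one axis. Each of $x_1,\dots,x_d$ lies on a previously unvisited axis. The controls therefore vanish, and $\|x_{d+1}\|=M^d$.

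For (b), take $h<\eta<1$. Since $d=1$, (2) gives $\sum_s(1-q_s)\le\log Q$. Therefore
$$5N_t-5\log Q\le5\sum_{s\le t}q_sn_s\le\sum_{s\le t}q_sb_s\le\eta^2(1+5N_t).$$
This bounds $N_t$ uniformly, and (8) then bounds the gain. At $h=1$, take $A=0$ and $w_t=\pm x_t$, with the sign chosen so that $u_tw_t\ge0$. After an impulse, $|x_{t+1}|\ge|x_t|$ forever. $\blacksquare$

## Appendix D: A Static Nonlinearity

We prove Theorem 2. Let $m=d-1$, and index the coordinates by $0,\dots,m$, written as superscripts. Set $\varepsilon=h/(45m)$. We will choose $\rho$ large, then $\delta\in(0,1]$ small, then a starting time $t_0$ large, and finally $M_0$.

### D.1 A self-similar template

Let $\sigma=a\varepsilon^4/\rho$, where $a\in[\frac12,2]$ is fixed below. For $n\in\mathbb Z$, let $i\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$, and set
$$\xi_{3n}=\rho^ne_0,\qquad\xi_{3n+1}=\rho^n(\varepsilon e_0-\sigma e_i),\qquad\xi_{3n+2}=\rho^n\varepsilon^2(e_0+e_i).$$
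Put $S=\operatorname{diag}(1,\delta,\dots,\delta)$. With sums over all integers $s\le t$, define
$$\tilde\omega_t=\Big(\sum_{s\le t}\|S\xi_s\|^2\Big)^{-\beta},\qquad\tilde P_t=\sum_{s\le t}\tilde\omega_s\xi_s\xi_s^\top,\qquad G_t=\tilde\omega_t\,\xi_{t+1}\xi_t^\top\tilde P_t^{-1}.$$
For large $\rho$, the three weights of block $n$ lie in $[\frac12\rho^{-2\beta n},\rho^{-2\beta n}]$. The sums converge because $\alpha>0$.

Shifting $t$ by 3 scales the template by $\rho$ and cyclically permutes coordinates $1,\dots,m$. So $G_t$ has period $3m$. For fixed $\varepsilon$ and $\rho$ it is bounded uniformly in $a$ and $\delta$, because the vectors $\xi_{3n}$ and $\xi_{3n+2}$ of one period span $\mathbb R^d$.

Let $\gamma_t$ be row 0 of $G_t$, viewed as a vector.

**Lemma 8.** *For all large $\rho$ and every $\delta\in(0,1]$, there is $a\in[\frac12,2]$ such that, for every $n$, all entries of*
$$\gamma_{3n},\qquad\gamma_{3n+1}+\rho\varepsilon^{-2}e_i,\qquad\gamma_{3n+2}-\rho\varepsilon^{-2}e_i$$
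*have absolute value at most $2\varepsilon$.*

*Proof.* By symmetry we may take $n=0$. Asymptotics are as $\rho\to\infty$, uniformly in $a$ and $\delta$.

The off-diagonal entries of $\tilde P_t$ vanish outside row and column 0. Write $p_j$ for its diagonal entries and $\theta_jp_j$ for its $(0,j)$ entry. Then $v=\tilde P_t^{-1}\xi_t$ is given by
$$v^0=\frac{\xi_t^0-\sum_{j\ge1}\theta_j\xi_t^j}{\pi},\qquad v^j=\frac{\xi_t^j}{p_j}-\theta_jv^0,\qquad\pi=p_0-\sum_{j\ge1}\theta_j^2p_j,$$
and $\gamma_t=\tilde\omega_t\xi_{t+1}^0v$. For $t\ge0$ we have $\tilde P_t\succeq\frac12e_0e_0^\top$, so the Schur complement satisfies $\pi\ge\frac12$.

For $t\in\{0,1,2\}$, the visits to coordinate $j$ form complete pairs $(\xi_{3l+1},\xi_{3l+2})$, except when $t=1$ and $j=i$. Such a pair contributes $\rho^{2l}\tilde\omega_{3l+1}\sigma(\sigma+\varepsilon)$ to $(1-\theta_j)p_j$. It contributes at least $\rho^{2l}\tilde\omega_{3l+2}\varepsilon^4$ to $p_j$. Outside the exceptional case, therefore,
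$$0\le1-\theta_j\le\frac{2\sigma(\sigma+\varepsilon)}{\varepsilon^4}\le\frac{8\varepsilon}\rho .$$

*Case $t=0$.* All entries of $v$ are at most 2 in absolute value, and $\xi_1^0=\varepsilon$. The claim follows.

*Case $t=1$.* Earlier visits to coordinate $i$ occur in blocks $-m,-2m,\dots$. They contribute $O(\rho^{-2D})$ to both $p_i$ and $\theta_ip_i$. Since $D>1$, this is $o(\sigma^2)$. Hence
$$p_i=(1+o(1))\tilde\omega_1\sigma^2,\qquad\theta_i=-(1+o(1))\varepsilon/\sigma .$$
It follows that $v^0=o(1)$, that $v^j=o(1)$ for $j\ne i$, and that $v^i=-(1+o(1))/(\tilde\omega_1\sigma)$. Thus
$$\gamma_1^i=-(1+o(1))\frac{\rho}{a\varepsilon^2},$$
and the other entries of $\gamma_1$ are $o(1)$. By continuity in $a$, some $a\in[\frac12,2]$ gives $\gamma_1^i=-\rho\varepsilon^{-2}$ exactly. We fix this $a$.

*Case $t=2$.* Here $0\le v^0\le16\varepsilon^3/\rho$ and $p_i=\tilde\omega_2\varepsilon^4(1+O(\rho^{-2}))$. Since $\xi_3^0=\rho$, the entries of $\gamma_2-\rho\varepsilon^{-2}e_i$ have absolute value at most $16\varepsilon^3+o(1)\le2\varepsilon$. $\blacksquare$

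### D.2 Following the template

Take $A=0$, and let $t_0$ be a large multiple of $6m$. Use $f$ to drive the state through
$$S\xi_0,\ 0,\ S\xi_1,\ 0,\ \dots,\ S\xi_{t_0-1},\ 0,\ S\xi_{t_0}.$$
Each nonzero state before the last is followed by zero, so the estimate and the control remain zero. Shift the clock so that the last state occurs at time $t_0$, and set $f_t=0$ from then on.

Let $\chi_t=(-1)^{\lfloor t/(3m)\rfloor}$. For $t\ge t_0$ we prescribe
$$x_t=\varsigma_tS\xi_t,\qquad\varsigma_{t_0}=1,\qquad\varsigma_{t+1}=\chi_t\varsigma_t .$$
This trajectory requires $w_t=x_{t+1}+\hat A_tx_t$. The normal equations show that the unconstrained estimate obeys
$$\hat A_{t+1}-\hat A_t=\omega_tx_{t+1}x_t^\top P_t^{-1}=\chi_tSG_t'S^{-1},$$
where
$$G_t'=\omega_t\xi_{t+1}\xi_t^\top\Big(\sum_{s=0}^t\omega_s\xi_s\xi_s^\top\Big)^{-1},\qquad \omega_s=\Big(1+\sum_{l=0}^s\|S\xi_l\|^2\Big)^{-\beta}.$$
These matrices do not depend on $t_0$.

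The energies that define $\omega_t$ and $\tilde\omega_t$ differ by a constant, so $\omega_t/\tilde\omega_t=1+O(\rho^{-2t/3})$ as $t\to\infty$. The Gram matrix in $G_t'$ therefore differs from $\tilde P_t$ by $O(t)$. By self-similarity, all eigenvalues of $\tilde P_t$ are of order $\rho^{2\alpha t/3}$. Hence
$$\|G_t'-G_t\|=O(t\rho^{-2\alpha t/3}),$$
which is summable.

It follows that $\hat A_t=SH_tS^{-1}+\mathcal E_t$, where
$$H_t=\sum_{s=t_0}^{t-1}\chi_sG_s,\qquad\sup_{t\ge t_0}\|\mathcal E_t\|\to0\quad\text{as }t_0\to\infty .$$
Because $\chi_{s+3m}G_{s+3m}=-\chi_sG_s$, the sum $H_t$ returns to zero every $6m$ steps. In particular, $M_0=1+\sup_t\|\hat A_t\|$ is finite. For $M\ge M_0$ the constraint is inactive, so these are the estimates of Algorithm 1.

### D.3 The required misspecification

We have
$$w_t=\varsigma_tS(\chi_t\xi_{t+1}+H_t\xi_t)+\mathcal E_tx_t.\tag{12}$$
By Lemma 8, row 0 of $H_t$ has entries of size at most $12m\varepsilon$, apart from an additional term $-\chi_t\rho\varepsilon^{-2}e_i$ when $t=3n+2$. Applied to $\xi_t$, that term exactly cancels $\chi_t\xi_{t+1}^0=\chi_t\rho^{n+1}$. At all other times, $\xi_{t+1}^0=\varepsilon\xi_t^0$.

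The absolute values of the entries of $\xi_t$ sum to at most $2\xi_t^0$. Coordinate 0 of the first term in (12) therefore has size at most $25m\varepsilon\,\xi_t^0$.

The other coordinates of that term have norm at most $C(\varepsilon,\rho,m)\,\delta\,\xi_t^0$. Choose $\delta$ to make this at most $m\varepsilon\,\xi_t^0$. Then choose $t_0$ so that $\|\mathcal E_tx_t\|\le m\varepsilon\,\xi_t^0$. We obtain
$$\|w_t\|\le27m\varepsilon\,|x_t^0|\qquad(t\ge t_0).$$

The numbers $|x_t^0|$ have the form $\rho^n\varepsilon^l$ with $l\in\{0,1,2\}$. For large $\rho$, any two of them differ by a factor of at least 4. So for $s\ne t$,
$$\|w_t-w_s\|\le27m\varepsilon\big(|x_t^0|+|x_s^0|\big)\le45m\varepsilon\,|x_t^0-x_s^0|=h\,|x_t^0-x_s^0|.$$
Let $\varphi:\mathbb R\to\mathbb R^d$ interpolate linearly between the points $(x_t^0,w_t)$ for $t\ge t_0$ and the point $(0,0)$, and be constant outside their range. Then $\Delta(x)=\varphi(x^0)$ is $h$-Lipschitz, vanishes at zero, and satisfies $\Delta(x_t)=w_t$ for all $t\ge t_0$.

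Finally, adjust the finitely many values of $f$ before $t_0$ to cancel $\Delta$ there. The closed loop then follows the prescribed trajectory, on which $\|x_{3n}\|=\rho^n$. $\blacksquare$
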